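\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\opnorm}[1]{\| #1 \|_{\mathsf{op}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Hanson-Wright Inequality from a Single Gaussian Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-40pt}

\begin{abstract}
The Hanson-Wright inequality controls the fluctuations of a quadratic form in independent sub-Gaussian variables. Its usual proofs, including the elementary one of \citet{ziemann}, split the form into a diagonal and an off-diagonal part, bound the two by different methods, and recombine them. We show that no split is needed: the variables can be exchanged for Gaussians of larger variance in the whole centered form. The reason is that a sub-Gaussian variable plus Gaussian noise has density at most $\sqrt2$ times a Gaussian density. The proof uses no decoupling, no moment estimates and no Bernstein-type lemma, and it gives Ziemann's theorem with all of its constants.
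\end{abstract}

\section{The Hanson-Wright Inequality}

Suppose that $X=(X_1,\dots,X_n)$ has independent, centered, $\sigma^2$-sub-Gaussian coordinates, meaning that $\E e^{sX_i}\le e^{s^2\sigma^2/2}$ for all $s\in\R$. They need not be identically distributed. Let $M$ be a nonzero real $n\times n$ matrix. We give a short proof of the following result of \citet[Theorem 1]{ziemann}.

\begin{theorem}\label{thm}
Put $(c_1,c_2)=(2,1)$ if $M$ has zero diagonal, and $(c_1,c_2)=(20,4)$ otherwise. If $0\le\lambda\le(3c_2\sigma^2\opnorm{M})^{-1}$, then
\begin{equation}\label{eq:mgf}
\E\exp\left(\lambda\left[X^\T MX-\E X^\T MX\right]\right)\le\exp\left(c_1\lambda^2\sigma^4\|M\|_F^2\right).
\end{equation}
Hence, for all $t\ge0$,
\begin{equation}\label{eq:tail}
\mathbf{P}\left(\left|X^\T MX-\E X^\T MX\right|\ge t\right)\le2\exp\left(-\min\left\{\frac{t^2}{4c_1\sigma^4\|M\|_F^2},\ \frac{t}{6c_2\sigma^2\opnorm{M}}\right\}\right).
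\end{equation}
\end{theorem}

By rescaling we may take $\sigma=1$. Set $A=(a_{ij})=\lambda(M+M^\T)/2$ and $\rho=1/(3c_2)$. Then $X^\T AX=\lambda X^\T MX$, $\|A\|_F\le\lambda\|M\|_F$ and $|a_{ii}|\le\opnorm{A}\le\rho$. For an integrable random variable $U$, write
\[
\Lambda(U)=\log\E e^{U-\E U}.
\]
The theorem comes from one comparison, with the same matrix on both sides:
\begin{equation}\label{eq:compare}
\Lambda(X^\T AX)\le\Lambda(G^\T AG),\qquad G\sim N(0,\kappa I_n).
\end{equation}
Here $\kappa=1$ if $M$ has zero diagonal and $\kappa=10/3$ otherwise. The right side can be computed exactly.

The proofs of \citet{rv} and \citet{ziemann} compare only the off-diagonal part with a Gaussian form. The former decouples it first. The latter exchanges one coordinate at a time, and so obtains the zero-diagonal case of \eqref{eq:compare}. Ziemann then treats the diagonal by a second argument, in which sub-Gaussian moment bounds and a binomial expansion give a Bernstein-type lemma for $X_i^2-\E X_i^2$. The two parts are joined by the Cauchy-Schwarz inequality and a norm bound for the off-diagonal matrix. We keep Ziemann's exchange of coordinates and the standard diagonalization that follows it. All the other steps are replaced by Lemma~\ref{lem}, which lets the exchange carry the diagonal along.

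\citet{skorski} also exchanges coordinates, after tilting away the negative diagonal entries. That argument gives the optimal Bernstein parameters, but it assumes $\E X_i^2=\sigma^2$ and rests on a much longer one-dimensional analysis. Gaussian comparison in convex order \citep{vanhandel} does not directly give \eqref{eq:compare}, because $e^{ax^2+bx}$ is not convex for $a<0$ and the two sides are centered differently.

\section{The Proof}

Let $Z_\tau\sim N(0,\tau)$ and $q(x)=ax^2+bx$ with $a,b\in\R$. If $2\tau a<1$, completing the square gives
\begin{equation}\label{eq:gauss}
\Lambda(q(Z_\tau))=g(\tau a)+\frac{b^2}{2/\tau-4a},\qquad\text{where}\quad g(x)=-x-\tfrac12\log(1-2x).
\end{equation}
We need one fact about sub-Gaussian variables, proved in Section~\ref{sec:lemma}.

\begin{lemma}\label{lem}
If $\xi$ is $1$-sub-Gaussian, then $\Lambda(q(\xi))\le\Lambda(q(Z_\kappa))$ holds with $\kappa=1$ when $a=0$, and with $\kappa=10/3$ when $|a|\le1/12$.
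\end{lemma}

Take $G$ independent of $X$. Every vector $Y$ with independent, centered, square-integrable coordinates satisfies
\[
Y^\T AY-\E Y^\T AY=\sum_i a_{ii}(Y_i^2-\E Y_i^2)+\sum_{i\ne j}a_{ij}Y_iY_j .
\]
With all coordinates but the $k$th held fixed, this is $a_{kk}(Y_k^2-\E Y_k^2)+bY_k+r$, where $b$ and $r$ depend neither on $Y_k$ nor on its law. Apply Lemma~\ref{lem} with $a=a_{kk}$, conditionally on the other coordinates. It shows that changing $Y_k$ from $X_k$ to $G_k$ cannot decrease $\E\exp(Y^\T AY-\E Y^\T AY)$. Starting from $Y=X$ and making this change for $k=1,\dots,n$ proves \eqref{eq:compare}.

Let $\mu_1,\dots,\mu_n\in[-\rho,\rho]$ be the eigenvalues of $A$. By rotational invariance, $G^\T AG$ has the law of $\sum_i\mu_iG_i^2$. Since $\kappa\rho<1/2$, the series $g(x)=\sum_{m\ge2}(2x)^m/(2m)$ shows term by term that $g(\kappa\mu_i)\le(\mu_i/\rho)^2g(\kappa\rho)$. By \eqref{eq:compare}, independence and \eqref{eq:gauss},
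\begin{equation}
\Lambda(X^\T AX)\le\sum_{i=1}^n g(\kappa\mu_i)\le\frac{g(\kappa\rho)}{\rho^2}\,\|A\|_F^2 .
\end{equation}
For $(\kappa,\rho)=(1,\frac13)$ and $(\kappa,\rho)=(\frac{10}3,\frac1{12})$, the factor $g(\kappa\rho)/\rho^2$ equals, respectively,
\[
\tfrac92\log3-3=1.94\ldots<2\qquad\text{and}\qquad144\log\tfrac32-40=18.38\ldots<20 .
\]
This proves \eqref{eq:mgf}.

For \eqref{eq:tail}, choose $\lambda=\min\{t/(2c_1\|M\|_F^2),\,1/(3c_2\opnorm{M})\}$. Markov's inequality bounds the upper tail by $\exp(-\lambda t+c_1\lambda^2\|M\|_F^2)\le e^{-\lambda t/2}$. The same bound for $-M$ covers the lower tail.\qed

\section{Proof of the Auxiliary Lemma}\label{sec:lemma}

The proof combines two known devices. The first is to discard a square in the exponent, as in inequality (2) of \citet{skorski}, which we read as a bound on a density. The second is to write a Jensen gap as the mean of a nonnegative function, so that a density bound applies to it. This is the perturbation argument of \citet{hs}; see also \citet{dragomir}.

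\begin{proof}[Proof of Lemma~\ref{lem}]
The claim for $a=0$ is the definition of sub-Gaussianity. Let $|a|\le1/12$, and let $W\sim N(0,1)$ be independent of $\xi$. Since $(y-\xi)^2=(y/2-\xi)^2+3y^2/4-y\xi$, the density of $\xi+W$ at $y$ is
\begin{equation}\label{eq:density}
\frac{\E e^{-(y-\xi)^2/2}}{\sqrt{2\pi}}\le\frac{e^{-3y^2/8}\,\E e^{y\xi/2}}{\sqrt{2\pi}}\le\sqrt2\cdot\frac{e^{-y^2/4}}{\sqrt{4\pi}} .
\end{equation}
The right side is $\sqrt2$ times the density of $Z_2$.

The function $h(u)=e^u-1-u$ is convex and nonnegative. As $\log x\le x-1$, we have $\Lambda(U)\le\E h(U)$, with equality when $\E e^U=1$. Adding a constant to $U$ does not change $\Lambda(U)$, so we may add a constant to $q$ to arrange $\E e^{q(Z_2)}=1$. Now $\E[q(\xi+W)\mid\xi]=q(\xi)+a$, so Jensen's inequality and \eqref{eq:density} give
\begin{equation}
\Lambda(q(\xi))\le\E h(q(\xi)+a)\le\E h(q(\xi+W))\le\sqrt2\,\E h(q(Z_2))=\sqrt2\,\Lambda(q(Z_2)).
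\end{equation}

Finally, raising $\tau$ from $2$ to $10/3$ multiplies each of the two nonnegative terms in \eqref{eq:gauss} by at least $\sqrt2$. Indeed,
\[
g(10a/3)\ge\frac53\,g(2a)\qquad\text{and}\qquad\frac{1-4a}{3/5-4a}\ge\frac{10}7>\sqrt2 ,
\]
the first because $g$ is convex with $g(0)=0$, and the second because $|a|\le1/12$. Hence $\sqrt2\,\Lambda(q(Z_2))\le\Lambda(q(Z_{10/3}))$.
\end{proof}

\end{document}
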